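# Budget-Optimal Constraint Violation for Adversarial Linear CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much constraint violation is unavoidable in episodic linear constrained Markov decision processes (CMDPs) when the transitions must be learned and an adversary sets the losses and constraints. Without Slater's condition, the best known bound on hard violation over $K$ episodes is of order $\sqrt K$, however small the cost budget $b$ is. We give a polynomial-time algorithm with hard violation $\widetilde O(\sqrt{bK}+1)$ and regret $\widetilde O(\sqrt{L^\star}+1)$. Here $L^\star$ is the total loss of the best feasible policy, and $\widetilde O$ hides polynomials in the feature dimension, the horizon and $\log K$. For every $\Delta>0$, only $\widetilde O((b+\Delta)/\Delta^2)$ episodes exceed the budget by $\Delta$. Lower bounds show that the rates $\sqrt{bK}$ and $b/\Delta^2$ are optimal. We obtain the same regret and cumulative violation when the learner sees only its trajectory and its total loss and cost. In particular, if some policy avoids catastrophe altogether, the learner can compete with the best such policy while suffering only polylogarithmically many catastrophes.

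## 1 Introduction

In safe reinforcement learning, an agent minimizes a loss while keeping an expected safety cost below a budget $b$. CMDPs are the usual model for this task (Altman, 1999). When the cost counts accidents, $b$ is a tolerated failure probability, so it is tiny or zero.

One line of work obtains very little violation by assuming slack. Under Slater's condition, Stradi et al. (2025) achieve constant violation in tabular CMDPs with stochastic constraints. Given a strictly safe policy, Kitamura et al. (2025) achieve zero violation in stationary linear CMDPs. Their regret bounds scale inversely with the Slater margin. That margin is at most $b$, so the bounds deteriorate as the requirement becomes stricter, and they do not apply at $b=0$.

A second line dispenses with slack. Yu, Wei and Lee (2026) treat linear CMDPs with adversarial losses and constraints, and prove regret and hard violation of order $\sqrt K$. This rate is optimal for a constant budget. At $b=0$, however, it allows $\sqrt K$ accidents where none are permitted. At any budget, it allows $\sqrt K$ episodes that are grossly unsafe.

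We ask whether these failures are necessary when no margin is available, and show that they are not.

**Main Contributions.** Table 1 compares our results with earlier ones.

- We prove hard violation $\widetilde O(\sqrt{bK}+1)$ with a matching $\sqrt{bK}$ lower bound. The number of episodes that exceed the budget by any fixed amount is polylogarithmic in $K$ (Theorems 1 and 2).
- The same algorithm has small-loss regret $\widetilde O(\sqrt{L^\star}+1)$, with high probability and against an adaptive adversary. It needs only the total loss of each episode.
- If the constraint is also observed only through its episode total, the same bounds hold for regret and cumulative violation (Theorem 3). At $b=0$, the total incurred cost is polylogarithmic.

**Table 1.** Rates up to polynomials in the dimension, the horizon and $\log K$. "Total" feedback is one number per episode.

| Work | Loss | Constraint | Slater-free | Regret | Violation |
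|---|---|---|---|---|---|
| Kitamura et al. (2025) | Stationary | Stationary | No | $\sqrt K$ | $0$ |
| arXiv:2612.37497 | Stationary | Stationary | Yes | $\sqrt K$ | $\sqrt K$, hard |
| Liu, Wei and Zhou (2026) | Adv., total | None | n/a | $\sqrt K$ | n/a |
| Yu, Wei and Lee (2026) | Adv., full | Adv., full | Yes | $\sqrt K$ | $\sqrt K$, hard |
| **Theorem 1** | Adv., total | Adv., full | Yes | $\sqrt{L^\star}+1$ | $\sqrt{bK}+1$, hard |
| **Theorem 3** | Adv., total | Adv., total | Yes | $\sqrt{L^\star}+1$ | $\sqrt{bK}+1$, hard if $b=0$ |

## 2 Problem Setting

**Notation.** Let $[x]_+=\max\{x,0\}$, and let $\|\cdot\|$ be the Euclidean or operator norm. For $\delta\in(0,1)$, put $\iota=\log(2dHK/\delta)$. The symbol $O$ hides absolute constants, while $\widetilde O$ hides polynomials in $d,H,\iota$.

**Adversarial CMDPs.** The environment has finite state and action sets $\mathcal S,\mathcal A$, horizon $H\ge2$, initial state $s_1$, unknown kernels $\mathbb P_h$, and budget $b\in[0,H]$. Episode $k$ proceeds as follows.

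1. The learner chooses a finitely supported distribution $\pi^k$ over deterministic Markov policies.
2. Knowing the history and $\pi^k$, the adversary chooses $f_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$ for $h\le H$.
3. A policy is drawn from $\pi^k$ and executed. It incurs total loss $F_k$ and total cost $C_k$.
4. The learner observes the trajectory and $F_k$. In Sections 4 and 5 it is also told $g^k$. In Section 6 it is told only $C_k$.

Let $\mathbb E_k$ denote expectation conditional on everything before step 3. Write $V_f^\pi$ for the expected episode total of $f$ under $\pi$. We assume that some Markov policy satisfies $V_{g^k}^\pi\le b$ for all $k$. Let $\pi^\star$ have the least total loss among such policies, and define

$$L^\star=\sum_kV_{f^k}^{\pi^\star},\qquad \mathrm{Regret}(K)=\sum_kV_{f^k}^{\pi^k}-L^\star,\qquad \Delta_k=[V_{g^k}^{\pi^k}-b]_+,$$

$$\mathrm{Violation}(K)=\sum_k(V_{g^k}^{\pi^k}-b),\qquad \mathrm{Violation}_{\rm Hard}(K)=\sum_k\Delta_k.$$

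**Linear CMDPs.** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\mathbb P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s')$, $f_h^k=\phi^\top\theta_{f,h}^k$ and $g_h^k=\phi^\top\theta_{g,h}^k$. We assume $\|\phi(s,a)\|\le1$, and that $\theta_{f,h}^k$, $\theta_{g,h}^k$ and $\sum_{s'}|\mu_h(s')|$ have norm at most $\sqrt d$.

Put $D=dH$, $n=D+1$ and $G=H\sqrt d$, and let $\mathbb B$ be the unit ball of $\mathbb R^D$. The feature of a trajectory is $\Phi=H^{-1/2}(\phi(s_h,a_h))_{h\le H}\in\mathbb B$. Its mean and covariance under $\pi$ are $\phi^\pi$ and $\Sigma^\pi$, and $\Omega$ is the set of all attainable means.

There are vectors $\mathbf f^k,\mathbf g^k$ of norm at most $G$ with $F_k=\langle\mathbf f^k,\Phi_k\rangle$ and $C_k=\langle\mathbf g^k,\Phi_k\rangle$. The variance of the cost caused by the transitions is

$$\sigma_k^2:=\mathbb E_{\pi\sim\pi^k}\langle\mathbf g^k,\Sigma^\pi\mathbf g^k\rangle\le\mathbb E_kC_k^2\le H(b+\Delta_k).\tag{1}$$

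**Remark.** The model and comparator are those of Yu, Wei and Lee (2026), with less feedback about the loss. Their learner randomizes at each step, whereas ours randomizes at the start of the episode, as in Stradi et al. (2025). In both cases, violation is measured by the expected episode cost given the entire past.

## 3 Difficulty and Our Approach

The $\sqrt K$ violation of Yu, Wei and Lee (2026) has two sources. Their dual variable cannot double until the estimated violation has reached order $\sqrt K$. Their least-squares confidence widths also sum to order $\sqrt K$.

The second source is the harder one to remove. Variance-aware regression gives narrow intervals for a fixed cost function. An adversarial $g^k$, however, can vanish along the current policy and still be large on the old trajectories used by the regression. Rollouts of the current policy do not have this defect, but no-regret algorithms usually change their policies all the time.

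We therefore use only $\widetilde O(1)$ deterministic policies and respond to the adversary through their mixing weights. For a target $x\in\mathbb R^D$ and a finite nonnegative measure $\nu$ on policies, define

$$\psi_\nu(\theta)=\int\big(\langle\theta,\phi^\pi-x\rangle-\theta^\top\Sigma^\pi\theta\big)\,d\nu(\pi),\qquad \mathrm{err}(\nu,x)=\max_{\theta\in\mathbb B}\psi_\nu(\theta)\ge0.$$

If $\nu$ is a probability measure, then taking $\theta=\pm\lambda\mathbf h$ gives

$$|\langle\mathbf h,\phi^\nu-x\rangle|\le\lambda\,\mathbb E_{\pi\sim\nu}[\mathbf h^\top\Sigma^\pi\mathbf h]+\frac{\mathrm{err}(\nu,x)}{\lambda}\qquad(\mathbf h\in\mathbb B,\ 0<\lambda\le1).\tag{2}$$

Thus one number controls every possible constraint at the scale of its own variance. We will make these numbers sum to $\widetilde O(1)$. This requires competing with the adversary using few targets, reaching each target using few fixed-cost problems, and solving each such problem using few policies.

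Realizing a target feature or separating it from $\Omega$ is the approach of Ito et al. (2019) and Liu, Wei and Zhou (2026). Our cutting step is a shallow-cut form of the method of simplices (Yamnitsky and Levin, 1982). Our planner follows optimistic value iteration (Jin et al., 2020), with the rare monotone updates of He et al. (2023) and a different regression estimator.

## 4 Algorithm

### 4.1 Description of Algorithm 1

For sufficiently large absolute constants $c_1,c_2,c_3$, chosen in this order, set

$$R=c_1D\iota,\qquad\beta=c_2D^5\iota^3,\qquad M=\lceil c_3D^3\iota\rceil,\qquad\Gamma_0=13n^2M^2\beta R,$$

$$\tau=\frac1{400n^2},\qquad\varepsilon=\frac{\tau}{32n},\qquad\rho=\frac{\varepsilon}{48n^2\sqrt{\Gamma_0}}.$$

**Frames and cuts.** A *frame* is a basis $\alpha_1,\dots,\alpha_n$ of the affine functions on $\mathbb R^D$. We write $[c]\in\mathbb R^n$ for the coordinates of an affine function $c$, and $\det\alpha$ for the absolute determinant of the frame's coefficient matrix. The *standard frame* is $\alpha_i(u)=2+u_i$ for $i\le D$ and $\alpha_n(u)=2D-\sum_iu_i$. It is nonnegative on $2\mathbb B$, and its sum and determinant both equal $4D$.

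Let $\gamma=[c]$ and $\bar\gamma=\gamma_j=\max_i\gamma_i$. Call $c$ *admissible* if $\bar\gamma>0$ and $\sum_i\gamma_i\le\bar\gamma/2$. With $\kappa=1/(4n^2\bar\gamma)$, the operation $\mathrm{Cut}(c)$ multiplies each $\alpha_i$ by $1-\kappa\gamma_i$ and then adds $\kappa c$ to $\alpha_j$.

**Planner$(\theta)$.** For $\theta=(\theta_h)_h\in\mathbb B$, the planner learns the fixed cost $\vartheta_h=H^{-1/2}\phi^\top\theta_h$. All value functions for this cost lie in $[-1,1]$. It starts with no data, $B_h=I_d$, $Q_h\equiv-1$ and $V_{H+1}\equiv0$.

A *step* is one rollout of the planner's current policy. After step $t$, with $\phi_h^t=\phi(s_h^t,a_h^t)$, it sets

$$\zeta_h^t=\operatorname{sign}(B_h^{-1}\phi_h^t)\in\{\pm1\}^d,\qquad B_h\leftarrow B_h+\phi_h^t(\zeta_h^t)^\top.$$

It makes a *plan* at the start, and again whenever $\prod_h\det B_h$ has at least doubled since the last plan. A plan computes, for $h=H,\dots,1$,

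$$\widehat{\mathbb P}_hV_{h+1}=(B_h^{-1}\phi)^\top\sum_t\zeta_h^tV_{h+1}(s_{h+1}^t),$$

$$Q_h\leftarrow\min\Big\{1,\ \max\big\{Q_h,\ \vartheta_h+\widehat{\mathbb P}_hV_{h+1}-\beta\|B_h^{-1}\phi\|_1\big\}\Big\},\qquad V_h=\min_aQ_h(\cdot,a).$$

The current policy is greedy for $Q$. The steps between consecutive plans form a *batch*.

**Tracker$(x)$.** For $\|x\|\le2$, the tracker keeps its own frame, consisting of functions of $\theta$. Each $\alpha_i$ carries a measure $\nu_i$ on policies, of total mass $|\nu_i|$. Initially the frame is the standard one divided by $4D$, and all measures are zero. Each cut also carries a measure, and $\mathrm{Cut}$ applies the same linear combinations to the measures as to the functions.

At its creation, and after each step of its planner, the tracker runs the following instructions.

1. If $\sum_i|\nu_i|\ge K$, propose $\sum_i\nu_i/\sum_i|\nu_i|$ from now on.
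2. Let $\theta^\circ$ be the point at which every $\alpha_i$ equals $1/n$. If $\|\theta^\circ\|>1$, cut with $1-\langle\theta,\theta^\circ\rangle/\|\theta^\circ\|$ and the zero measure, and return to 1.
3. If no planner is active, start Planner$(\theta^\circ)$. If $V_1(s_1)>\langle\theta^\circ,x\rangle+1/K$, stop and *reject* $x$ with the function $u\mapsto\langle\theta^\circ,u\rangle-V_1(s_1)+1/K$.
4. Let $\pi$ be the planner's policy. Let $\hat\phi,\hat\Sigma$ be the empirical mean and covariance of $\Phi$ over the $m$ completed steps of its batch, both zero if $m=0$. Let $c$ be the tangent at $\theta^\circ$ of the concave function
$$\hat\psi(\theta)=\langle\theta,\hat\phi-x\rangle-\tfrac14\theta^\top\hat\Sigma\theta+\frac R{m+1}.$$
If $c$ is admissible, cut with $c$ and the point mass $\delta_\pi$, discard the planner, and return to 1.
5. Otherwise put $\gamma=[c]$ and propose $\nu/|\nu|$, where $\nu=\delta_\pi+\sum_i(\bar\gamma-\gamma_i)\nu_i$.

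An episode that draws the explicit term $\delta_\pi$ in instruction 5 is a step of the planner. Other episodes leave the tracker unchanged. The stored policies compensate for the deviation of $\pi$ from the target.

**Algorithm 1.** The algorithm receives numbers $o_k=\langle\mathbf h^k,\Phi_k\rangle$ for unknown vectors $\mathbf h^k\in\mathbb B$. For Theorem 1, $\mathbf h^k=\mathbf f^k/G$. Let $J=\mathbf1\mathbf1^\top-I_n/4$. Starting from the standard frame, run epochs as follows.

1. Put $S=0\in\mathbb R^n$. Let $w$ be the coordinates of the constant function $1$, and put $\bar w=\max_iw_i$ and $W=Jw$. If some $W_i\le0$, end the epoch with the cut $c\equiv1$.
2. Define targets $x_1,\dots,x_n$ by requiring $(J[c])_i=W_ic(x_i)$ for every affine $c$. If some $\|x_i\|>2$, end the epoch with the cut $c(u)=2-\langle u,x_i\rangle/\|x_i\|$. Otherwise start a new Tracker$(x_i)$ for each $i$.
3. Before each episode, end the epoch for the first of these reasons that applies.
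   - *Cut:* a tracker has rejected its target with a function $c$, or the latest episode $k$ of this epoch makes $c(u)=b+G/K-\langle\mathbf g^k,u\rangle$ negative at a target.
   - *Drift:* $\max_iS_i\ge\tau$.
   - *Noise:* $\bar w^2(\Gamma_0+\sum_ko_k^2)\ge\rho^2$, with the sum taken over this epoch.
4. If none applies, let $q_k$ be the probability vector with $q_{k,i}\propto e^{S_i/\varepsilon}$, and set
$$\omega_{k,i}=\frac2{4n-1}+\frac{q_{k,i}}2,\qquad p_{k,i}=\frac{\omega_{k,i}W_i}{\langle\omega_k,W\rangle},\qquad v_{k,i}=\frac{W_i}{p_{k,i}}J^{-1}\mathbf e_i.$$
Draw $I_k\sim p_k$ and execute the proposal $\pi_{k,I_k}$ of that tracker, so that $\pi^k=\sum_ip_{k,i}\pi_{k,i}$. Add $\hat\ell_k=o_k(v_{k,I_k}-w)$ to $S$ and return to 3.
5. When the epoch ends, multiply each $\alpha_i$ by $1+S_i-\varepsilon$. If it ended with a cut $c$, then apply $\mathrm{Cut}(c)$. If it ended by noise, recompute $w$, choose $j\in\arg\max_iw_i$, and add the constant $1/w_j$ to $\alpha_j$. We call this constant a *payment*.

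The algorithm *aborts*, and plays a fixed policy thereafter, if an operation is undefined, if it would start epoch $M+1$, or if a tracker makes $M$ cuts. We show that this is unlikely.

There are at most $nM^2$ planners, each making $O(D\iota)$ plans. Value functions are evaluated only at visited states. The whole run therefore takes $\widetilde O(|\mathcal A|K)$ real-number operations and feature queries.

### 4.2 Main Result of Algorithm 1

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Regret}(K)=\widetilde O(\sqrt{L^\star}+1)$ and*

$$\sum_{k:\Delta_k>0}\frac{\Delta_k^2}{\sigma_k^2+\Delta_k}\le\Gamma,\qquad\text{where }\Gamma=O\big((dH)^{15}\iota^6\big).\tag{3}$$

*On the same event,*

$$\mathrm{Violation}_{\rm Hard}(K)\le\sqrt{\Gamma\min\Big\{HbK,\ \sum\nolimits_k\sigma_k^2\Big\}}+2H\Gamma,$$

*and, for every $\Delta>0$, at most $\Gamma H(b+2\Delta)/\Delta^2$ episodes have $\Delta_k\ge\Delta$.*

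Hard violation is thus polylogarithmic in $K$ if $b=O(1/K)$, and also if the transitions are deterministic. The next theorem shows that the dependence on $b$ is optimal.

**Theorem 2.** *Let $0<b\le(H-1)/4$ and $0<\Delta\le b/2$. For every algorithm, there is a feasible linear CMDP with $d=4$, zero loss and a fixed known constraint on which*

$$\mathbb E\,\#\{k:\Delta_k\ge\Delta\}\ge\frac14\min\Big\{K,\frac{(H-1)b}{16\Delta^2}\Big\}.$$

*If also $b\ge(H-1)/(4K)$, some such instance has $\mathbb E\,\mathrm{Violation}(K)=\mathbb E\,\mathrm{Violation}_{\rm Hard}(K)\ge\sqrt{(H-1)bK}/16$.*

**Comparison.** Since $L^\star\le HK$ and $b\le H$, Theorem 1 recovers the dependence on $K$ in Yu, Wei and Lee (2026). For a fixed $\Delta$, it lowers the guaranteed number of episodes with $\Delta_k\ge\Delta$ from order $\sqrt K$ to polylogarithmic. Their dependence on $d$ and $H$ is much better than ours, which we have not optimized.

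## 5 Analysis of Algorithm 1

Appendix C defines a good event $\mathcal E$ of probability at least $1-\delta/2$. The key quantity is

$$E_k=\sum_ip_{k,i}\,\mathrm{err}(\pi_{k,i},x_i).$$

Except in the last episode of an epoch, every target satisfies the new constraint up to $G/K$. Inequality (2) therefore turns a bound on $\sum_kE_k$ into (3).

The first ingredient concerns a single planner. Its confidence radius $\beta$ is valid while its accumulated variance is small. That variance stays small because the tracker discards a planner as soon as $\hat\psi(\theta^\circ)\le0$.

**Lemma 4.** *On $\mathcal E$, every plan satisfies $V_1(s_1)\le\min_{u\in\Omega}\langle\theta^\circ,u\rangle$. The values $\hat\psi(\theta^\circ)$ in force at the steps of any one planner sum to at most $3\beta R$.*

The tracker converts this guarantee in one direction into a guarantee in all directions.

**Lemma 5.** *On $\mathcal E$, no tracker causes an abort, and $\sum_kE_k\le\Gamma_0$ over the episodes preceding any abort.*

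The second ingredient bounds the number of epochs and the regret. The frame's sum is a lower bound on the payments made minus the regret incurred, and it stays nonnegative at the comparator. Every epoch increases $\det\alpha$, which cannot happen many times.

**Lemma 6.** *Let the vectors $\mathbf h^k\in\mathbb B$ be chosen adaptively before each draw. Let $u\in\Omega$ satisfy every constraint revealed to the algorithm. On $\mathcal E$, the algorithm does not abort, and for every such $u$ and every $T\le K$,*

$$\sum_{k\le T}\big(o_k-\langle\mathbf h^k,u\rangle\big)\le\Gamma_1\sqrt{\sum\nolimits_{k\le T}o_k^2}+\Gamma_1^2,\qquad\text{where }\Gamma_1=O(D^{13}\iota^4).$$

The small-loss bound follows from $F_k^2\le HF_k$. The proofs are in Appendix D.

## 6 Extension to Bandit Constraint Feedback

We now withhold $g^k$, so that the learner finds out about a hazard only by incurring its cost.

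**Theorem 3.** *Suppose the learner observes only the trajectory, $F_k$ and $C_k$. There is a polynomial-time algorithm such that, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)=\widetilde O(\sqrt{L^\star}+1),\qquad\max\Big\{\mathrm{Violation}(K),\ \sum\nolimits_k(C_k-b)\Big\}=\widetilde O(\sqrt{bK}+1).$$

*For $b=0$, the hard violation and the total incurred cost are both $\widetilde O(1)$.*

We run Algorithm 1 on a Lagrangian with a capped multiplier. When the incurred violation reaches a threshold, we double the cap and restart. A stage that reaches the threshold earns a regret credit proportional to its cap, which pays for the next stage. Appendix E gives the algorithm and proof.

## 7 Conclusion

Without Slater's condition, the optimal violation in adversarial linear CMDPs is governed by the total budget $bK$. This rate is compatible with small-loss regret and efficient computation. The main limitations are the large powers of $d$ and $H$ and the use of mixtures of policies. Attaining the same rates with a single Markov policy per episode remains open.

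## Appendix A. Related Work

**Constrained online learning.** Yu, Bae and Lee (2026) obtained $K^{3/4}$ bounds for linear CMDPs with adversarial losses, before the $\sqrt K$ result of Yu, Wei and Lee (2026). In convex optimization, Sinha and Vaze (2024) handle adversarial constraints with exponentially growing multipliers. Section 6 uses a staged version of that idea. Balasundaram et al. (2026) go below $\sqrt K$ violation for a known planar decision set. Reaching a target feature through scalar reinforcement learning problems goes back to Miryoosefi et al. (2019).

**First-order and variance-dependent bounds.** Lee et al. (2020) prove small-loss bounds for adversarial linear bandits and tabular MDPs. Wagenmaker et al. (2022) prove first-order bounds for stationary linear MDPs. Zhao et al. (2023) build confidence sets that depend only on a total variance. Our estimator has the same property, and belongs to the family of estimating equations with predictable weights (Ying et al., 2023).

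**Cutting planes in adversarial learning.** Hazan and Li (2016) and Bubeck et al. (2017) combine volume arguments with restarts justified by negative regret. Our epoch argument is related in spirit.

## Appendix B. Additional Preliminaries

**Lemma 7 (cuts).** *If $c$ is admissible, $\mathrm{Cut}(c)$ forms nonnegative combinations of $c$ and the old frame. It preserves $\sum_i\alpha_i$ and increases $\log\det\alpha$ by at least $1/(17n^2)$.*

*Proof.* Scale $c$ so that $\bar\gamma=1$. The coefficients $1-\kappa\gamma_i$ are positive, and the sum is preserved because $c=\sum_i\gamma_i\alpha_i$. The determinant is multiplied by $\prod_{i\ne j}(1-\kappa\gamma_i)$.

The numbers $1-\gamma_i$, for $i\ne j$, are nonnegative and sum to at least $n-\frac12$. Hence

$$\prod_{i\ne j}(1-\kappa\gamma_i)=(1-\kappa)^{n-1}\prod_{i\ne j}\Big(1+\frac{\kappa(1-\gamma_i)}{1-\kappa}\Big)\ge\big(1-(n-1)\kappa\big)\big(1+(n-\tfrac12)\kappa\big)\ge1+\frac1{16n^2}.\qquad\square$$

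For a planner, let $\bar B_h$ be the matrix used in its latest plan, and put $u_h=\min\{1,\|\bar B_h^{-1}\phi\|_1\}$. Let $u_h^t$ be this function at step $t$.

**Lemma 8 (regression).** *A planner makes at most $3D\iota$ plans, and $\sum_{t,h}u_h^t(s_h^t,a_h^t)\le6D\iota$. For $\|V\|_\infty\le1$, put*

$$N_h(V)=\sum_t\zeta_h^t\big(V(s_{h+1}^t)-\mathbb P_hV(s_h^t,a_h^t)\big).$$

*Then, pointwise,*

$$|\widehat{\mathbb P}_hV-\mathbb P_hV|\le\|B_h^{-1}\phi\|_1\big(\|N_h(V)\|_\infty+\sqrt d\big).\tag{4}$$

*Proof.* Consider an update $B'=B+\phi\zeta^\top$, and put $y=B^{-1}\phi$. Then $B^{-1}B'=I+y\zeta^\top$ has determinant $1+\|y\|_1$, and its $\ell_1$ operator norm is at most the same number.

Since $\|B_h\|\le1+K\sqrt d$, we have $\log_2\prod_h\det B_h\le2D\iota$. This bounds the number of plans.

Before each step, $\det B_h<2\det\bar B_h$. Multiplying the operator norm bounds gives $\|\bar B_h^{-1}\phi\|_1\le2\|B_h^{-1}\phi\|_1$. The bound on the sum follows from $\min\{1,2z\}\le2\log_2(1+z)$.

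Finally, $\mathbb P_hV=\phi^\top\xi$ for some $\|\xi\|\le\sqrt d$, and $\sum_t\zeta_h^tV(s_{h+1}^t)=(B_h-I)^\top\xi+N_h(V)$. Thus $\widehat{\mathbb P}_hV-\mathbb P_hV=(B_h^{-1}\phi)^\top(N_h(V)-\xi)$, which gives (4). $\square$

**Lemma 9 (Freedman's inequality).** *Let $X_t$ be martingale differences with $|X_t|\le B$, and let $0<\lambda\le1/B$. With probability at least $1-2e^{-\ell}$, for all $T$,*

$$\Big|\sum_{t\le T}X_t\Big|\le\lambda\sum_{t\le T}\mathbb E_tX_t^2+\frac\ell\lambda.$$

This standard form follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality. For adapted $X_t\in[0,B]$, centering and taking $\lambda=1/(2B)$ gives

$$\sum_{t\le T}\mathbb E_tX_t\le2\sum_{t\le T}X_t+4B\ell.\tag{5}$$

A union bound over dyadic $\lambda$ shows that, with probability at least $1-\delta/2$, both $X=F$ and $X=C$ satisfy

$$\Big|\sum_k(X_k-\mathbb E_kX_k)\Big|=O\Big(\sqrt{H\iota\sum\nolimits_k\mathbb E_kX_k}+H\iota\Big).\tag{6}$$

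We also use the following implication for nonnegative numbers:

$$y\le z+A\sqrt y+B\quad\Longrightarrow\quad y\le z+A\sqrt z+2A^2+2B.\tag{7}$$

## Appendix C. Covering Number and Good Event

Every function $V_h$ computed by a planner has the form

$$s\mapsto\min_a\ \operatorname{clip}_{[-1,1]}\Big(\max_{j\le3D\iota}\big(\phi(s,a)^\top y_j-\|A_j\phi(s,a)\|_1\big)\Big).$$

Since $\det B_h\ge1$, we have $\|B_h^{-1}\|\le(1+K\sqrt d)^{d-1}$. The entries of $y_j$ and $A_j$ are therefore at most $\beta(1+K\sqrt d)^{d+1}$ in absolute value. The displayed function is 1-Lipschitz in each entry. Hence the class $\mathcal V$ of such functions has a $1/K$-net in supremum norm of log-cardinality $O(D^3\iota(D\iota+\log\beta))$.

We next record some deterministic bounds. In a tracker, every cut is positive at $\theta=0$. Thus $\alpha_i(0)\ge0$ throughout, and each function $c$ in instructions 2 and 4 has $\bar\gamma>0$. Also $\sum_i\gamma_i=nc(\theta^\circ)$. The cut in instruction 2 is therefore admissible, and in instruction 5,

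$$0<\bar\gamma<2n\hat\psi(\theta^\circ)\le2n(3+R).\tag{8}$$

Let $\chi_k$ be this $\bar\gamma$ if episode $k$ is a planner step, and zero otherwise.

In Algorithm 1, direct calculation gives $J\omega_k=\mathbf1-q_k/8$ and $J^{-1}=-4I+\frac{16}{4n-1}\mathbf1\mathbf1^\top$. The entries of $J^{-1}$ are at most 4 in absolute value, $\omega_{k,i}\ge1/(2n)$, and $0<\langle\omega_k,W\rangle=\langle\mathbf1-q_k/8,w\rangle\le n\bar w$. Consequently,

$$\|v_{k,i}\|_\infty\le8n^2\bar w,\qquad w=\sum_ip_{k,i}v_{k,i},\qquad\langle\mathbf1-q_k/8,\hat\ell_k\rangle=0.\tag{9}$$

Let $\ell_0=10\iota$, and write $\mathbb V_hV=\mathbb P_hV^2-(\mathbb P_hV)^2$. For step $t$ of a planner, let $\pi_t$ be its policy and $U_t=\mathbb E_{\pi_t}\sum_hu_h^t(s_h,a_h)$. The event $\mathcal E$ consists of the following statements, at all times before an abort.

**(E1)** In instruction 4 of every tracker, for all $\theta\in\mathbb B$,
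$$\psi_{\delta_\pi}(\theta)\le\hat\psi(\theta)\le\langle\theta,\phi^\pi-x\rangle-\tfrac1{16}\theta^\top\Sigma^\pi\theta+\frac{2R}{m+1}.$$

**(E2)** For every planner, $\sum_tU_t\le R$ over its completed steps.

**(E3)** For every planner, layer $h$ and $V\in\mathcal V$,
$$\|N_h(V)\|_\infty+\sqrt d\le\frac1{400R}\sum_t\mathbb E_{\pi_t}[\mathbb V_hV(s_h,a_h)]+\frac\beta2.$$

**(E4)** $\sum_k\mathbb E_k\chi_k\le2\sum_k\chi_k+8n(3+R)\ell_0$.

**(E5)** On every initial segment of a nonempty epoch, with $\lambda=\bar w\sqrt{\Gamma_0}/(2\rho)$,
$$\sum_k\mathbb E_ko_k^2\le2\sum_ko_k^2+4\ell_0,$$
$$\Big\|\sum_k\big(o_kv_{k,I_k}-\mathbb E_k[o_kv_{k,I_k}]\big)\Big\|_\infty\le8n^2\bar w\Big(\lambda\sum_k\mathbb E_ko_k^2+\frac{\ell_0}\lambda\Big).$$

**Lemma 10.** $\Pr(\mathcal E)\ge1-\delta/2$.

*Proof.* Index each nonempty batch, planner or epoch by its first episode. For (E1)–(E3), condition each episode on the past and on the draw of the policy. This determines whether the episode is a step of a given planner, while its transitions remain fresh.

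For (E1), fix $\theta$ and put $X=\langle\theta,\Phi-\phi^\pi\rangle$, $v=\theta^\top\Sigma^\pi\theta$ and $\hat v=\theta^\top\hat\Sigma\theta$. Then $|X|\le2$. Lemma 9 with $\lambda=1/16$, applied to $X$ and to $X^2-v$, bounds the batch averages:

$$|\overline X|\le\frac v{16}+\frac{16\ell}m,\qquad|\overline{X^2}-v|\le\frac v4+\frac{16\ell}m.$$

Since $\hat v=\overline{X^2}-\overline X^2$ and $\overline X^2\le2|\overline X|$, it follows that

$$-v-\frac{20\ell}m\le\overline X-\frac{\hat v}4\le-\frac v{16}+\frac{28\ell}m.$$

Take $\ell=\ell_0+D\log(3K)$ and a union bound over a $1/K$-net of $\mathbb B$. All terms are $O(1)$-Lipschitz in $\theta$, so (E1) holds for large $c_1$. For $m=0$, it holds whenever $R\ge2$.

Statements (E2) and (E4) follow from (5), using Lemma 8 and (8) respectively.

For (E3), apply Lemma 9 with $\lambda=1/(400R)$ to each coordinate and each member of the net of $\mathcal V$. Passing from the net to $\mathcal V$ changes both sides by $O(1)$. The additive term is $O(RD^3\iota(D\iota+\log\beta))$, which is at most $\beta/2$ for large $c_2$.

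In (E5), $\lambda$ is fixed at the start of the epoch, and the noise test ensures $\lambda\le1/2$. Apply (5) to $o_k^2$, and Lemma 9 to each centered coordinate of $o_kv_{k,I_k}/(8n^2\bar w)$.

After accounting for the nets, there are at most $5KD$ events, each failing with probability at most $2e^{-\ell_0}$. $\square$

## Appendix D. Deferred Proofs for Section 5 and Theorems 1 and 2

### D.1 Proof of Lemma 4

Fix a planner. Let $V_h^\pi$, $V_h^*$ and $Q_h^*$ be the true value functions for its cost. Let $V_h^t$ be the estimate in force at step $t$, and put $v_t=\theta^{\circ\top}\Sigma^{\pi_t}\theta^\circ$. Call a plan *accurate at layer $h$* if

$$|\widehat{\mathbb P}_hV_{h+1}-\mathbb P_hV_{h+1}|\le\beta\|\bar B_h^{-1}\phi\|_1.$$

**Consequences of accuracy.** Suppose all plans so far are accurate. Induction over plans and layers gives $Q_h\le Q_h^*$. The residual $\vartheta_h+\mathbb P_hV_{h+1}-Q_h$ is then at most both $2$ and $2\beta\|\bar B_h^{-1}\phi\|_1$, hence at most $2\beta u_h$. Summing residuals along the greedy policy gives

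$$\mathbb E_{\pi_t}\big[(V_h^{\pi_t}-V_h^t)(s_h)\big]\le2\beta U_t\qquad\text{for all }h.\tag{10}$$

At any step $t$, the target has not been rejected, so $V_1^t(s_1)\le\langle\theta^\circ,x\rangle+1/K$. Let $m_t$ be the number of earlier steps in its batch. By (E1) and (10),

$$\hat\psi_t(\theta^\circ)+\frac{v_t}{16}\le2\beta U_t+\frac1K+\frac{2R}{m_t+1}.$$

Sum over the steps, using (E2) and the bound of $3D\iota$ batches:

$$\sum_t\hat\psi_t(\theta^\circ)+\frac1{16}\sum_tv_t\le2\beta R+1+12D\iota^2R\le3\beta R.\tag{11}$$

Each $\hat\psi_t(\theta^\circ)$ is positive by (8). Hence $\sum_tv_t\le48\beta R$.

**Every plan is accurate.** Assume that all earlier plans are accurate, and that the current plan is accurate at the layers after $h$. Let $V=V_{h+1}$ be its new estimate. Monotonicity and optimism give

$$V_{h+1}^t\le V\le V_{h+1}^*\le V_{h+1}^{\pi_t}$$

for every completed step $t$. All these functions lie in $[-1,1]$, so

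$$\mathbb V_hV\le2\mathbb V_hV_{h+1}^{\pi_t}+4\mathbb P_h(V_{h+1}^{\pi_t}-V_{h+1}^t).$$

The law of total variance gives $\mathbb E_{\pi_t}\mathbb V_hV_{h+1}^{\pi_t}\le v_t$. The completed steps used earlier plans, so (10) and (11) apply to them. Therefore

$$\sum_t\mathbb E_{\pi_t}\mathbb V_hV\le96\beta R+8\beta R=104\beta R.$$

Now (E3) gives $\|N_h(V)\|_\infty+\sqrt d\le\beta$, and (4) gives accuracy at layer $h$. This completes the induction. The lemma follows from $Q_1\le Q_1^*$ and (11). $\square$

### D.2 Proof of Lemma 5

Each tracker maintains the invariant

$$\sum_i\alpha_i\equiv1,\qquad\psi_{\nu_i}\le\alpha_i\ \text{ on }\mathbb B.\tag{12}$$

It holds initially. Every cut $c$ with measure $\nu$ satisfies $\psi_\nu\le c$ on $\mathbb B$. This is immediate in instruction 2, and follows from (E1) and concavity in instruction 4. Since $\psi_\nu$ is linear in $\nu$, Lemma 7 preserves (12).

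While $\sum_i|\nu_i|<K$, the bound $\psi_{\nu_i}\ge-4|\nu_i|$ and (12) imply $|\alpha_i|\le5K$ on $\mathbb B$. Hadamard's inequality gives $\det\alpha\le(5K)^n$. Initially $\det\alpha=(4D)^{-D}$. By Lemma 7, the number of cuts is at most $1+17n^3\log(20DK)<M$. Each tracker thus starts at most $M$ planners.

A proposal from instruction 1 has error at most $1/K$ by (12). For a proposal from instruction 5,

$$\psi_\nu\le c+\sum_i(\bar\gamma-\gamma_i)\alpha_i=\bar\gamma\quad\text{on }\mathbb B.$$

Its error is at most $\bar\gamma/|\nu|$, and it produces a planner step with probability $1/|\nu|$. Hence $E_k\le1/K+\mathbb E_k\chi_k$.

There are at most $nM^2$ planners in total. By (8) and Lemma 4, $\sum_k\chi_k\le6n^2M^2\beta R$. Finally, (E4) gives

$$\sum_kE_k\le1+12n^2M^2\beta R+8n(3+R)\ell_0\le\Gamma_0.\qquad\square$$

### D.3 Proof of Lemma 6

Let $\mathcal B=u+K^{-1}\mathbb B$, and let $P$ be $4D$ plus the payments made so far. We show that, at the start of each epoch, every $u'\in\mathcal B$ satisfies

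$$\alpha_i(u')\ge0\ \text{ for all }i,\qquad\sum_i\alpha_i(u')\le P+\sum_{k\text{ completed}}\big(\langle\mathbf h^k,u'\rangle-o_k\big).\tag{13}$$

This holds initially. It implies that any affine function positive somewhere on $\mathcal B$ has a positive coordinate. In particular, $\bar w>0$. In Steps 1 and 2, sums run over an initial segment of the current epoch.

**Step 1: estimation.** Let $\ell_k$ be the coordinates of $u'\mapsto\langle\mathbf h^k,u'\rangle-o_k$. We claim that

$$\sum_k\|\hat\ell_k\|_\infty^2\le\varepsilon^2,\qquad\Big\|S-\sum_k\ell_k\Big\|_\infty\le\varepsilon.\tag{14}$$

This is trivial for an empty segment. Otherwise the noise test had not ended the epoch before the segment's last episode, so $\sum_ko_k^2+\Gamma_0-1\le\rho^2/\bar w^2$. By (9), $\|\hat\ell_k\|_\infty\le16n^2\bar w|o_k|$, which proves the first claim. By (E5), we also have $\sum_k\mathbb E_ko_k^2\le2\rho^2/\bar w^2$.

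The definition of the targets gives

$$\hat\ell_k-\ell_k=o_kv_{k,I_k}-\sum_ip_{k,i}\langle\mathbf h^k,x_i\rangle v_{k,i}.$$

Its conditional mean is $\sum_ip_{k,i}\langle\mathbf h^k,\phi^{\pi_{k,i}}-x_i\rangle v_{k,i}$. By (2) and (9), this mean has supremum norm at most $8n^2\bar w(\lambda\mathbb E_ko_k^2+E_k/\lambda)$, with $\lambda$ as in (E5). Combining this with (E5) and Lemma 5,

$$\Big\|S-\sum_k\ell_k\Big\|_\infty\le8n^2\bar w\Big(\frac{4\lambda\rho^2}{\bar w^2}+\frac{2\Gamma_0}\lambda\Big)=48n^2\rho\sqrt{\Gamma_0}=\varepsilon.$$

**Step 2: rescaling.** Put $\bar S=\max_iS_i$ and $z=S-\varepsilon\mathbf1$. Apply Hoeffding's lemma to the increments of $\log\sum_ie^{S_i/\varepsilon}$. With (9) and (14), this gives

$$8\sum_iS_i=\sum_k\langle q_k,\hat\ell_k\rangle\ge\bar S-\varepsilon(\log n+\tfrac12)\ge\bar S-n\varepsilon.$$

Since $\sum_iS_i\le n\bar S$, we obtain $\bar S\ge-\varepsilon$. The drift test gives $\bar S\le\tau+\varepsilon$. Hence $\max_iz_i\le\tau$ and $\sum_iz_i\ge-\tau/16$. If $\bar S\ge\tau$, the latter improves to $\sum_iz_i\ge\tau/16$.

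In all cases, $\|z\|_1=2\sum_i[z_i]_+-\sum_iz_i\le3n\tau$. Thus every factor $1+z_i$ is positive, and

$$\sum_i\log(1+z_i)\ge\sum_iz_i-9n^2\tau^2\ge\sum_iz_i-\frac\tau{32}.$$

Rescaling therefore lowers $\log\det\alpha$ by at most $\tau/8$. After drift, it raises $\log\det\alpha$ by at least $\tau/32$. It also extends (13) through the segment, because $z\le\sum_k\ell_k$ coordinatewise by (14).

**Step 3: cuts and payments.** Every cut $c$ of Algorithm 1 is nonzero and is nonnegative on $\mathcal B$. For a rejection this follows from Lemma 4, and for a constraint it follows from the choice of $u$. Also $(J[c])_i\le0$ for some $i$.

Scale the coordinates $\gamma$ of $c$, taken before rescaling, so that $\max_i\gamma_i=1$. Then $\sum_i\gamma_i\le1/4$. This remains true if each $\gamma_i$ is replaced by $\max\{\gamma_i,-n\}$. The coordinates after rescaling therefore satisfy

$$\sum_i\frac{\gamma_i}{1+z_i}\le\frac14+2n\|z\|_1\le0.27,\qquad\max_i\frac{\gamma_i}{1+z_i}\ge0.99.$$

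So the cut is admissible, and Lemma 7 preserves (13). A payment also preserves (13), and it doubles $\det\alpha$. By the noise test, its size is at most

$$\frac2{\bar w}\le\frac2\rho\sqrt{\Gamma_0+\sum\nolimits_ko_k^2}.\tag{15}$$

Every completed epoch thus raises $\log\det\alpha$ by at least $\tau/32$, and an epoch with a payment raises it by at least $1/2$.

**Step 4: counting.** During the first $M$ epochs, $P\le4D+2M\sqrt{\Gamma_0+K}/\rho$. By (13), $0\le\alpha_i\le P+3K$ on $\mathcal B$. Each coefficient vector then has norm at most $3K(P+3K)$, so

$$0\le\log\det\alpha\le O\big(n(\iota+\log c_3)\big).$$

For large $c_3$, fewer than $M$ epochs are completed, and the algorithm does not abort. The same bound allows only $O(n\iota)$ payments.

Step 2 applies to unfinished epochs as well. Evaluating (13) at $u$ and using (15), for every $T$,

$$\sum_{k\le T}\big(o_k-\langle\mathbf h^k,u\rangle\big)\le P\le\Gamma_1\sqrt{\Gamma_0+\sum\nolimits_{k\le T}o_k^2},$$

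where $\Gamma_1=O(n\iota/\rho)$ and $\Gamma_1\ge\sqrt{\Gamma_0}$. Since $\Gamma_0=O(D^{14}\iota^6)$, we have $\Gamma_1=O(D^{13}\iota^4)$. $\square$

### D.4 Proof of Theorem 1

Work on the intersection of $\mathcal E$ and (6).

**Violation.** If some target has $\langle\mathbf g^k,x_i\rangle>b+G/K$, then episode $k$ is the last of its epoch. There are at most $M$ such episodes, each contributing at most $H$ to (3).

In any other episode with $\Delta_k>0$, apply (2) to each tracker with $\mathbf h=\mathbf g^k/G$ and $\lambda=\Delta_k/(\sigma_k^2+\Delta_k)$. Averaging over $p_k$ gives

$$\frac{\lambda\Delta_k}G\le\frac{\lambda^2\sigma_k^2}{G^2}+E_k+\frac1K.$$

Since $\lambda\sigma_k^2\le\Delta_k$ and $G\ge2$, this yields $\lambda\Delta_k\le2G(E_k+1/K)$. Lemma 5 proves (3) with $\Gamma=2G(\Gamma_0+1)+HM$.

By Cauchy–Schwarz, $(\sum_k\Delta_k)^2\le\Gamma\sum_k(\sigma_k^2+\Delta_k)$. Solving this quadratic inequality, with and without substituting (1), gives the hard violation bound. By (1), an episode with $\Delta_k\ge\Delta$ contributes at least $\Delta^2/(H(b+2\Delta))$ to (3). This gives the count.

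**Regret.** Lemma 6 with $u=\phi^{\pi^\star}$ gives

$$\sum_kF_k\le L^\star+\Gamma_1\sqrt{H\sum\nolimits_kF_k}+G\Gamma_1^2.$$

Put $L=\sum_k\mathbb E_kF_k$. By (6), $L\le L^\star+O(\Gamma_1\sqrt{HL}+G\Gamma_1^2)$. Then (7) gives $\mathrm{Regret}(K)=O(\Gamma_1\sqrt{HL^\star}+G\Gamma_1^2)$. $\square$

### D.5 Proof of Theorem 2

Take two actions and three states: $s_1$, an absorbing bad state with cost 1, and an absorbing good state. All other costs are zero. Assign the four standard basis vectors as features to $(s_1,1)$, $(s_1,2)$, the bad state and the good state.

Put $p=b/(H-1)\le1/4$ and $\eta=2\Delta/(H-1)\le p$. In instance $j\in\{1,2\}$, action $j$ leads from $s_1$ to the bad state with probability $p$, and the other action does so with probability $p+\eta$. Otherwise the next state is good. Action $j$ meets the budget exactly, so $V_g^{\pi^k}-b$ equals $2\Delta$ times the probability of the other action.

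One episode contributes at most $2\eta^2/p=8\Delta^2/((H-1)b)$ to the KL divergence between the two instances. If $k-1\le(H-1)b/(16\Delta^2)$, Pinsker's inequality bounds the total variation distance between the two laws of $\pi^k$ by $1/2$. Every $\pi^k$ gives some action probability at least $1/2$, so

$$\Pr\nolimits_1(\Delta_k\ge\Delta)+\Pr\nolimits_2(\Delta_k\ge\Delta)\ge\frac12.$$

Summing over these $k$ proves the first claim. Taking $\Delta=\frac14\sqrt{(H-1)b/K}$ proves the second. $\square$

## Appendix E. Deferred Algorithm and Proof for Section 6

**Algorithm 2.** Compute $\Gamma_1$ with $\delta/K$ in place of $\delta$, and set

$$\bar V=18\Gamma_1\sqrt{HbK}+78G\Gamma_1^2,\qquad\Xi=\sqrt{2H(bK+\bar V)}.$$

Stage $j=1,2,\dots$ uses the cap $\Lambda=2^{j-1}/\bar V$ and starts with multiplier zero. It runs a fresh copy of Algorithm 1, with confidence $\delta/K$ and without the constraint test. The feedback and multiplier update are

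$$o_k=\frac{F_k+Y_kC_k}{G(1+\Lambda)},\qquad Y_{k+1}=\operatorname{clip}_{[0,\Lambda]}\Big(Y_k+\frac\Lambda\Xi(C_k-b)\Big).$$

The stage ends once its incurred violation $Z=\sum_k(C_k-b)$ reaches $\bar V$.

**Proof of Theorem 3.** There are at most $K$ stages. With probability at least $1-\delta$, all their good events hold, as does (6).

Within a stage, $\sum_kC_k\le bK+\bar V+H$. Since $\bar V\ge H$, both $\sum_kC_k^2$ and $\sum_k(C_k-b)^2$ are at most $\Xi^2$. The standard bound for projected gradient ascent on $[0,\Lambda]$ gives

$$\sum_kY_k(C_k-b)\ge\Lambda[Z]_+-\Lambda\Xi.$$

The vector $\mathbf h^k=(\mathbf f^k+Y_k\mathbf g^k)/(G(1+\Lambda))$ lies in $\mathbb B$ and is fixed before the draw. Apply Lemma 6 to $\phi^{\pi^\star}$ and use $V_{g^k}^{\pi^\star}\le b$. With $A=\Gamma_1\sqrt{H\sum_{k\le K}F_k}+G\Gamma_1^2$, we obtain

$$\sum_{k\text{ in stage }j}\big(F_k-V_{f^k}^{\pi^\star}\big)+\Lambda[Z]_+\le A+\Lambda\big(2\Gamma_1\Xi+G\Gamma_1^2\big)\le A+\frac{\Lambda\bar V}3.$$

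The last step uses $2\Gamma_1\Xi\le3\Gamma_1\sqrt{HbK}+\bar V/6+12H\Gamma_1^2$.

The incurred regret of stage $j$ is therefore at most $A+\frac13\,2^{j-1}$. If the stage reaches its threshold, it is at most $A-\frac23\,2^{j-1}$. It is always at least $-HK$, so the number of stages is $j^*=O(\iota)$. Summing over stages,

$$\sum_kF_k-L^\star\le j^*A+1,\qquad\sum_k(C_k-b)\le j^*(\bar V+H).$$

The second inequality is the claimed bound on incurred cost. Applying (6) and (7) to the two inequalities gives the bounds on $\mathrm{Regret}(K)$ and $\mathrm{Violation}(K)$. When $b=0$, every episode's violation is nonnegative, so cumulative and hard violation coincide. $\square$
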